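# Crossing Arrows, Dialogical Refutation, and Quantifier Alternation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when the dialogical games of Catta, Moot and Retoré can be won without reopening a closed topic, that is, without two of their justification arrows crossing. We answer this question for refutations of first order sentences in negation normal form. The answer covers every level of backtracking $n\ge1$ in the sense of Berardi and de'Liguoro, level 1 being the absence of crossings. Such a sentence has a refutation of level at most $n$ if and only if it can be reduced to a contradiction by weakening its subformulas, from the inside out, to Boolean combinations of formulas with at most $n$ alternating quantifier blocks, the innermost part being existential positive. It follows that entailment at a fixed level is transitive. When coherent meaning postulates can be cited freely, level $n$ suffices for all refutations exactly when the postulates eliminate quantifiers down to these Boolean combinations.

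## 1 Introduction

We study the order in which a speaker has to raise the points of an argument. Catta, Moot and Retoré [8] model argumentation by games between a proponent **P** and an opponent **O**, and use these games to solve textual entailment problems. In their diagrams, an arrow joins each move of **P** to the move of **O** it reacts to. In some diagrams the arrows are well nested, and in others they cross. A crossing means that **P** resumes a topic he had left. Which arguments can be conducted without crossings? And when crossings are needed, how complicated must they be?

A measure of this complication is already available. Following Coquand's games with backtracking [9], Berardi and de'Liguoro [4] defined the *backtracking level* of a strategy. Aschieri [1] showed that it governs the length of interactions between strategies, and bounded it by the depth of the game. Berardi, Coquand and Hayashi [3] showed that one level of backtracking is worth one Turing jump, and restricted backtracking has been matched with fragments of arithmetic [3, 5]. In arithmetic, however, the atoms have fixed truth values, whereas in a formal dialogue they are conceded as the game goes on. For pure logic, Buss and Pudlák [7] recently proved that, in the related Student–Teacher games, every ordered tree of moves is forced by some valid prenex formula.

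Section 2 explains the question informally, and Section 3 gives the definitions. Section 4 proves the main theorem. Section 5 extends it to meaning postulates, and Section 6 applies it to textual entailment.

The work just cited measures a given strategy, concerns games with fixed winning positions, or constructs hard formulas. To our knowledge, it has not been determined which first order formulas can be dealt with at a given level. We prove the following.

- For each $n\ge 1$, we characterise the sentences in negation normal form that can be refuted at level $n$, both semantically and syntactically (Theorem 1). For formulas of arbitrary shape, the condition remains necessary (Proposition 2), though not sufficient.
- If coherent meaning postulates can be cited without an arrow, completeness of level $n$ for refutations is equivalent to a quantifier elimination property (Corollary 1).
- For entailments posed as refutations, each level is closed under transitivity, and no logically valid extra premise lowers the level (Corollary 2). All levels occur, the level is not computable, and one more level can shorten a refutation by more than any computable function (Propositions 5 and 6).

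## 2 Open and Closed Topics

Theories of discourse often arrange the topics of a conversation in a stack [10]. A speaker may elaborate on the current topic or go back to an enclosing one, and in the second case the topics in between are closed. In a dialogical game, this discipline says that arrows do not cross.

Something survives the closing of a topic. The individuals that were introduced can still be mentioned, and the atomic facts that were conceded can still be used, since neither use requires an arrow. Thus *some Swede won a prize* leaves a complete trace behind it. By contrast, *some Swede is not a Scandinavian* leaves only a Swede.

This suggests that, under the stack discipline, an assertion contributes to the rest of the dialogue only through what it says about the presence or absence of finite patterns of atomic facts. The main theorem confirms this. It also shows that each further level of backtracking lets exactly one more quantifier block pass from one topic to another.

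## 3 Dialogical Logic with Bounded Backtracking

### 3.1 Language and Quantifier Blocks

Let $\mathcal L$ be a countable first order language without equality, possibly with function symbols. As in [8], $\bot$ is an atom and $\neg A$ abbreviates $A\Rightarrow\bot$. In our structures $\bot$ is false. A formula is in *negation normal form* (NNF) if it is built from literals by $\wedge,\vee,\forall,\exists$. We treat its literals as leaves, and we write $\overline F$ for the NNF of $\neg F$.

To describe the games we use the following classes of formulas, in which equations are allowed.

1. $B_0$ consists of the formulas built from atoms, equations and $\top$ by $\wedge$ and $\vee$.
2. For $k\ge1$, $E_k$ consists of the formulas $\exists\bar y\,\varphi$ with $\varphi\in B_{k-1}$, where $\bar y$ may be empty.
3. For $k\geq 1$, $B_k$ consists of the formulas built from members of $E_k$ and their negations by $\wedge$ and $\vee$.

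Thus $B_1$ is the Boolean closure of the existential positive formulas. Up to equivalence, $E_k$ is closed under $\wedge$ and $\exists$, and $B_k$ is closed under negation for $k\ge1$. We write $(M,\bar a)\equiv_k(N,\bar b)$ when the two tuples satisfy the same formulas of $B_k$.

### 3.2 Games and Strategies

We recall the rules of [8].

| Assertion | Attack | Defence |
|---|---|---|
| $A_1\Rightarrow A_2$ | $A_1$ | $A_2$ |
| $A_1\wedge A_2$ | $?\wedge_i$ | $A_i$ |
| $A_1\vee A_2$ | $?\vee$ | $A_1$ or $A_2$ |
| $\forall xA$ | $?\forall[u/x]$ | $A[u/x]$ |
| $\exists xA$ | $?\exists$ | some $A[u/x]$ |

**P** begins by asserting a sentence, and the players alternate. Each move of **O** reacts to the move just before it. Each later move of **P** reacts to some earlier move of **O**, its *enabler*. **P** may assert an atom only if it has been *conceded*, that is, asserted by **O**. He may repeat attacks, but he may not give the same defence twice against one attack. He wins when **O** has no reply, which happens when he has just defended with an atom.

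A *strategy* prescribes the moves of **P** against all replies of **O**, who uses the first unused variable whenever she has to choose a term. In a strategy, **P** must answer the attack $?\exists$ at once. The strategy is *winning* if all its maximal games are finite and won by **P**. It is then a finite tree, by König's lemma.

We call the variables used by the players *names*, and keep them distinct from bound variables. Each move records the subformula occurrence it concerns and the term chosen, if any.

A *refutation* of a sentence $H$ in NNF is a winning strategy for $\neg H$. In its games **O** first asserts $H$, and then defends against the attacks of **P**. If **P** attacks a literal $\neg a$ with the conceded atom $a$, she has to concede $\bot$. Once $\bot$ is conceded, **P** wins by using it to answer her first move.

### 3.3 Crossings and Levels

Let $o_0,o_1,\dots$ be the moves of **O**. For $t\ge1$, let $o_{e(t)}$ be the enabler of the move of **P** that follows $o_{t-1}$. We call the pair $(e(t),t)$ the *arrow* $t$. It *covers* $q$ if $e(t)<q<t$. It *crosses* an earlier arrow $s$ if $s$ covers $e(t)$.

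The next definition is that of [4], as presented in [1], for games in which only **P** backtracks.

**Definition 1.** By downward recursion on $s\le t$, the arrow $s$ is *active at time $t$* if no arrow $s'$ with $s<s'\le t$ is active at time $t$ and crosses it.

The *level* $\ell(t)$ is $0$ if $e(t)=t-1$. Otherwise it is one more than the greatest level of an arrow that is active at time $t-1$ and crossed by $t$, where $\max\emptyset=0$. A strategy has *level at most $n$* if all its arrows do.

A game has level at most 1 exactly when it has no crossing, since the first crossing would have level 2. Here is a refutation of $H=\exists x\neg a(x)\wedge\forall y\,a(y)$ in which arrow 5 crosses arrow 3.

| $t$ | move of **P** | $e(t)$ | $\ell(t)$ | $o_t$ |
|---|---|---|---|---|
| 0 | $\neg H$ | | | $H$ |
| 1 | $?\wedge_1$ | 0 | 0 | $\exists x\neg a(x)$ |
| 2 | $?\exists$ | 1 | 0 | $\neg a(w)$ |
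| 3 | $?\wedge_2$ | 0 | 1 | $\forall y\,a(y)$ |
| 4 | $?\forall[w/y]$ | 3 | 0 | $a(w)$ |
| 5 | $a(w)$ | 2 | 2 | $\bot$ |
| 6 | $\bot$ | 0 | 1 | |

The *depth* $d_t(q)$ of $o_q$ at time $t$ is the greatest level of an arrow that is active at time $t$ and covers $q$, or $0$ if there is none. The *thread* of $t$ is the set $\{t,e(t),e(e(t)),\dots,0\}$.

**Lemma 1.** *Let $t\ge1$ and $e=e(t)$.*

1. *If $e<t-1$, then $\ell(t)=d_{t-1}(e)+1$.*
2. *We have $d_t(q)=d_e(q)$ for $q\le e$, and $d_t(q)=\max(\ell(t),d_{t-1}(q))$ for $e<q<t$.*
3. *We have $d_t(q)=0$ if and only if $q$ is in the thread of $t$. In that case $d_t$ and $d_q$ agree on $\{0,\dots,q\}$.*

*Proof.* Item 1 restates the definition.

The arrow $t$ is active at time $t$, so no arrow covering $e$ is. An arrow $s'>e$ that crosses an arrow $s\le e$, or that covers some $q\le e$, covers $e$. Hence, by downward induction, the arrows $s\le e$ have the same status at times $t$ and $e$, and only they matter for $d_t(q)$ when $q\le e$.

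The arrows $s<t$ with $e(s)\ge e$ are crossed only by arrows of the same kind, so they keep the status they had at time $t-1$. Any other arrow $s<t$ covering some $q>e$ covers $e$. If it was active at time $t-1$, its level is less than $\ell(t)$. This proves item 2, and item 3 follows by induction. ∎

### 3.4 Tenability and Summaries

Fix $n\ge1$ and a sentence $H$ in NNF. For a subformula occurrence $A$ of $H$, let $\bar x_A$ list, in order, the variables of all the quantifiers above $A$. An *instance* $A[\bar u]$ is given by $A$ and a tuple of terms for $\bar x_A$. The *components* of an instance are the instances that can be asserted in its defence.

The following definition is Tarski's, except that before each step the structure may be exchanged for one that $B_n$ cannot tell from it.

**Definition 2.** An occurrence $A$ is *$n$-tenable* in $(M,\bar a)$, where $\bar a$ interprets $\bar x_A$, if some $(N,\bar b)\equiv_n(M,\bar a)$ supports $A$. Here $(N,\bar b)$ *supports*:

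- a literal, if the literal is true in it;
- $A_1\wedge A_2$ (resp. $A_1\vee A_2$), if both (resp. at least one) of $A_1,A_2$ are $n$-tenable in it;
- $\forall xA_1$ (resp. $\exists xA_1$), if $A_1$ is $n$-tenable in $(N,\bar bc)$ for every (resp. some) $c\in N$.

**Definition 3.** An *$n$-summary* $\tau$ of $H$ assigns a formula $\tau_A(\bar x_A)\in B_n$ to each occurrence $A$, so that:

- $\tau_A=A$ if $A$ is a literal;
- otherwise $A^\tau\models\tau_A$, where $A^\tau$ is obtained from $A$ by replacing each immediate subformula $A_i$ by $\tau_{A_i}$.

We omit $n$ when it is clear. By induction, $A\models\tau_A$, and whatever is true is tenable. A literal is tenable only if it is true.

## 4 Backtracking Level is Quantifier Alternation

This section is devoted to the following result.

**Theorem 1.** *Let $n\ge1$ and let $H$ be a sentence in NNF. The following are equivalent.*

- *(a) $H$ has a refutation of level at most $n$.*
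- *(b) $H$ is $n$-tenable in no structure.*
- *(c) $H$ has an $n$-summary $\tau$ such that $\tau_H$ is unsatisfiable.*

We begin with (b) and (c). Since $A^\tau$ is monotone in the formulas $\tau_{A_i}$, the pointwise conjunction of two summaries is, up to equivalence, a summary.

**Lemma 2.** *$A$ is tenable in $(M,\bar a)$ if and only if $M\models\tau_A(\bar a)$ for every summary $\tau$.*

*Proof.* We argue by induction on $A$. The case of literals is clear. If $(N,\bar b)$ supports a compound $A$, it satisfies $A^\tau$ by the induction hypothesis. It therefore satisfies $\tau_A$, and so does every pair that is $\equiv_n$-equivalent to it.

Conversely, suppose that $\bar a$ satisfies every $\tau_A$, and let $p$ be the set of $B_n$-formulas true of $\bar a$. Each set $p\cup\{A^\tau\}$ is satisfiable. Otherwise $A^\tau\models\neg\pi$ for some $\pi\in p$, and putting $\neg\pi$ at $A$ and $\top$ above $A$ would give a summary that $\bar a$ fails. By compactness and closure under conjunction, some $(N,\bar b)$ satisfies $p$ and all the formulas $A^\tau$. In particular $(N,\bar b)\equiv_n(M,\bar a)$. We now use the induction hypothesis.

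- If $A$ is a conjunction or a universal formula, $(N,\bar b)$ supports $A$.
- If $A=A_1\vee A_2$, it also supports $A$. Indeed, if it failed both $\tau_{A_1}$ and $\tau'_{A_2}$, it would fail $A^{\tau\wedge\tau'}$.
- If $A=\exists xA_1$, the formulas $\tau_{A_1}(\bar b,x)$ are finitely satisfiable in $N$. They are realised together in an elementary extension, which supports $A$. ∎

By compactness, Lemma 2 gives the equivalence of (b) and (c). It also shows that support is preserved by elementary extensions.

### 4.1 From Strategies to Summaries

It remains to connect these conditions with the games. The implication from (a) to (b) is the following proposition.

**Proposition 1.** *If $H$ is $n$-tenable in some structure, it has no refutation of level at most $n$.*

**O** will answer according to a structure that she keeps changing. The deeper an old move lies, the less her present structure needs to resemble the one she used for it. This use of a descending scale of relations is borrowed from the constructions of Ash and Knight [2]. We first show how to carry names from one structure to another.

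**Lemma 3.** *Let $k\ge1$, let $g$ assign elements of $M$ to a finite set $V$ of names, and let $\bar u$ be a tuple of terms over $V$ with $(M,g(\bar u))\equiv_k(N,\bar b)$. There are an elementary extension $N'$ of $N$ and an assignment $h:V\to N'$ such that $h(\bar u)=\bar b$ and every $E_k$-formula true in $(M,g)$ is true in $(N',h)$.*

*In particular true atoms stay true, and $(M,g)\equiv_{k-1}(N',h)$ if $k\ge2$.*

*Proof.* Let $\bar v$ list $V$, and let $\psi(\bar v)\in E_k$ be true in $(M,g)$. The formula $\exists\bar v(\bar x=\bar u\wedge\psi)$ is equivalent to a member of $E_k$. It holds of $g(\bar u)$, hence of $\bar b$. Now apply compactness, together with the elementary diagram of $N$. The last claim holds because $B_{k-1}\subseteq E_k$ is closed under negation. ∎

*Proof of Proposition 1.* Let $V_t$ be the set of names used up to $o_t$. When she plays $o_t$, **O** chooses a structure $M_t$ and an assignment $g_t:V_t\to M_t$ such that:

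- (i) for $q$ in the thread of $t$, the instance asserted by $o_q$ is tenable in $(M_t,g_t)$;
- (ii) all conceded atoms are true in $(M_t,g_t)$;
- (iii) for $q\le t$, if $k=n-\max(1,d_t(q))$ is at least 1, then $(M_t,g_t|V_q)\equiv_k(M_q,g_q)$.

She starts with a structure in which $H$ is tenable. Suppose that the conditions hold at time $t-1$. By (ii), $\bot$ has not been conceded, so the next move of **P** is an attack on some $o_e$. If its level is at most $n$, then $d=d_{t-1}(e)$ is less than $n$. **O** proceeds in two steps.

*Return.* She chooses a pair $(N,h)$ that interprets all the names used so far.

- If $d=0$, she keeps her current pair.
- If $d\ge1$, condition (iii) allows her to apply Lemma 3 to her current pair and $(M_e,g_e)$, with $k=n-d$ and with $\bar u$ listing $V_e$. She obtains an elementary extension $N$ of $M_e$ and an assignment $h$ extending $g_e$.

Names just introduced by **P** are given arbitrary values. In both cases $(N,h)$ satisfies (ii). It also satisfies (i) for the thread of $e$, and (iii) for $q\le e$ with the depths $d_e(q)=d_t(q)$. These last two facts follow from Lemma 1(3) if $d=0$, and from the conditions at time $e$ if $d\ge1$.

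For $e<q<t$ we have $d_t(q)=\max(d+1,d_{t-1}(q))$. So the index $k$ now required in (iii) is at most the previous one, and at most $n-d-1$. The passage to $(N,h)$ preserves $\equiv_k$ for such $k\ge 1$. Hence (iii) holds for these $q$ too.

*Descent.* Let $A[\bar u]$ be the instance asserted by $o_e$. It is not a literal: an atom cannot be attacked, and a tenable $\neg a$ is true, so that $a$ has not been conceded. Take a pair that supports $A$ and is $\equiv_n$-equivalent to $(N,h(\bar u))$, and apply Lemma 3 with $k=n$. This gives $(N',h')$ such that $(N',h'(\bar u))$ supports $A$ and is $\equiv_n$-equivalent to $(N,h(\bar u))$.

Conditions (ii) and (iii) are preserved, since (iii) only involves indices below $n$. Condition (i) is preserved for the thread of $e$, since the tuples of terms along that thread are initial segments of $\bar u$.

By the definition of support, **O** can now defend with a tenable component. If $A$ is existential, she assigns the witness to her new name. If the component is an atom, it is true. All three conditions thus hold at time $t$, and **O** is never left without a reply. ∎

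The same argument shows that refutation is the most favourable way of presenting a formula.

**Proposition 2.** *If an arbitrary sentence $F$ has a winning strategy of level at most $n$, where $n\ge1$, then $\overline F$ is $n$-tenable in no structure.*

*Proof.* Disjuncts $\bot$ and conjuncts $\neg\bot$ do not affect tenability, so we may give $\overline F$ the same syntax tree as $F$. Attach to each move of **O** an instance in $\overline F$. For a defence it corresponds to the formula asserted, for an attack $?\wedge_i$ or $?\forall$ to the formula demanded, and for any other attack to the formula attacked.

By inspection of the rules, the instance attached to $o_t$ is reached from the one attached to $o_{e(t)}$ (from the root, if $t=0$) along a downward path, possibly empty. On this path, **P** chooses at the conjunctions and universal quantifiers of $\overline F$, and **O** chooses at the other nodes. If $\overline F$ is tenable somewhere, she maintains (i)–(iii) for the attached instances by one return step, followed by one descent step for each edge.

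An atom that she concedes is the attached instance or a conjunct of it, so it is true. An atom $a$ asserted by **P** is true by (ii), so the corresponding leaf $\neg a$ is not tenable and the path never reaches it. Hence **P** never defends with an atom, and **O** never needs to attack one. ∎

The converse fails because defences cannot be repeated. In every won game for $(a\Rightarrow b)\Rightarrow(a\Rightarrow b)$, **P** obtains $a$ at $o_1$, then attacks $o_0$, and finally answers $o_1$, which makes a crossing. Yet the negation of this formula is quantifier-free and unsatisfiable, so it is 1-tenable nowhere.

### 4.2 From Summaries to Strategies

We now prove that (c) implies (a).

**Proposition 3.** *If $H$ has an $n$-summary $\tau$ with $\tau_H$ unsatisfiable, it has a refutation of level at most $n$.*

Consider the structure formed by all the atoms that **O** will ever concede. If **P** knew which $B_n$-formulas hold in it, he could start from $H$ and keep demanding components whose summaries are false. Since he does not know this, he has to guess and to correct his guesses. That backtracking can replace an oracle is the idea of [3]. Here the oracle describes a structure produced by the game itself. The proof has three parts:

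- we organise the guesses;
- we define the strategy and bound its level;
- we show that it wins.

**The guesses.** We use the method of true stages; see Montalbán [12], from whom we take property $(*)$ below. We prove everything we need.

**P** divides his play into stages $s=0,1,2,\dots$, some of which contain no move. Let $S_s$ be the set of atoms conceded before stage $s$. The *term structure* of a set of atoms has the terms over the names as its elements, and makes exactly these atoms true. A *statement* is a formula whose free variables are names. For $1\le k\le n$, list the statements of $E_k$ as $\psi^k_0,\psi^k_1,\dots$, with $\psi_0^k=\top$.

For $0\le k\le n$ we define a relation $\preceq_k$ on stages, with strict part $\prec_k$, and a set $\mathrm{Acc}_k(s)\subseteq B_k$ of *accepted* statements. The relation $\preceq_0$ is $\le$, and $\mathrm{Acc}_0(s)$ consists of the $B_0$-statements true in the term structure of $S_s$. For $k\ge1$:

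1. $W_k(s)$ is the set of $i$ such that $\psi^k_i$ can be written $\exists\bar y\,\varphi$ with $\varphi[\bar u/\bar y]\in\mathrm{Acc}_{k-1}(s)$ for some terms $\bar u$. It is infinite, because of the statements $\exists\bar y\,\top$.
2. $\alpha_k(s)$ is the least element of $W_k(s)\setminus\{\alpha_k(r):r\prec_{k-1}s\}$.
3. $r\preceq_k s$ means that $r\preceq_{k-1}s$, and that $\alpha_k(v)>\alpha_k(r)$ whenever $r\prec_{k-1}v\preceq_{k-1}s$.
4. $\mathrm{Acc}_k(s)$ is generated by the statements $\psi^k_i$ with $i\in W_k(s)$, and the statements $\neg\psi^k_i$ with $i<\alpha_k(s)$ and $i\notin W_k(s)$. A conjunction is accepted when both conjuncts are, and a disjunction when one disjunct is.

Everything concerning stage $s$ depends only on $S_0,\dots,S_s$.

**Lemma 4.** *Let $0\le k\le n$.*

1. *The relation $\preceq_k$ is a partial order with least element $0$. For $k\ge1$,*
$$r\le s,\quad r\preceq_k t,\quad s\preceq_{k-1}t\quad\text{imply}\quad r\preceq_k s.\tag{$*$}$$
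2. *If $r\preceq_k s$, then $\mathrm{Acc}_k(r)\subseteq\mathrm{Acc}_k(s)$.*
3. *Suppose that there are infinitely many stages, and let $M$ be the term structure of $\bigcup_sS_s$. Put $U_0=\mathbb N$ and*
$$U_k=\{r\in U_{k-1}:\alpha_k(v)>\alpha_k(r)\text{ for all }v\in U_{k-1}\text{ with }v>r\}.$$
*Then $U_k$ is an infinite, downward closed chain for $\preceq_k$. A $B_k$-statement is true in $M$ if and only if it belongs to $\mathrm{Acc}_k(s)$ for some $s\in U_k$.*

*Proof.* We argue by induction on $k$, the case $k=0$ being clear. Let $k\ge1$, and drop the index $k$ from $\alpha$, $W$ and $\psi$. The $\preceq_{k-1}$-predecessors of a stage form a chain, trivially if $k=1$ and by $(*)$ for $k-1$ otherwise.

(1) Under the hypotheses of $(*)$ we thus have $r\preceq_{k-1}s$. Every $v$ with $r\prec_{k-1}v\preceq_{k-1}s$ satisfies $v\preceq_{k-1}t$, so $\alpha(v)>\alpha(r)$. This proves $(*)$.

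For transitivity, let $r\preceq_ks\preceq_kt$ and $r\prec_{k-1}v\preceq_{k-1}t$. Either $v\preceq_{k-1}s$, and then $\alpha(v)>\alpha(r)$, or $s\prec_{k-1}v$, and then $\alpha(v)>\alpha(s)\ge\alpha(r)$. Finally $\alpha(0)=0$, and $\alpha(v)>0$ for $v>0$, so $0$ is least.

(2) The set $W$ increases along $\preceq_{k-1}$, so we only need to consider the negated statements. Let $r\prec_ks$, $i<\alpha(r)$ and $i\notin W(r)$. Then $i<\alpha(s)$. If $i$ were in $W(s)$, we would have $i=\alpha(v)$ for some $v\prec_{k-1}s$. But $v\preceq_{k-1}r$ would give $i\in W(r)$, and $r\prec_{k-1}v$ would give $i>\alpha(r)$. Hence $i\notin W(s)$.

(3) The function $\alpha$ is injective on $U_{k-1}$. Beyond any given bound, the stage of $U_{k-1}$ that minimises $\alpha$ belongs to $U_k$, so $U_k$ is infinite. It is a $\preceq_k$-chain because $U_{k-1}$ is a downward closed $\preceq_{k-1}$-chain. If $r\preceq_ks\in U_k$, then $r\in U_{k-1}$, and the two cases used for transitivity show that $r\in U_k$.

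By the induction hypothesis, if $\psi_i$ is true in $M$ then $i\in W(s)$ for all large $s\in U_{k-1}$, and if it is false then $i\in W(s)$ for no $s\in U_{k-1}$. In the second case, $\neg\psi_i$ is accepted at every $s\in U_k$ with $\alpha(s)>i$. In the first case, no $r\in U_k$ has $i<\alpha(r)$ and $i\notin W(r)$, by the proof of (2). This settles the generators, and conjunctions and disjunctions follow using (2). ∎

**The strategy.** One rule takes precedence over all others.

*Finishing rule.* If $\bot$ has been conceded, **P** wins. Otherwise, if a move of depth less than $n$ asserts $\neg a$ and $a$ has been conceded, he attacks it and then wins.

These moves have level at most $n$, since $o_0$ always has depth $0$.

To *press* the last assertion of **O** means to keep attacking her last assertion for as long as it is a disjunction or an existential formula. This uses arrows of level $0$ and changes no depth. It ends with a literal, a conjunction or a universal formula.

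Some stages $s$ are *marked*. The last move of **O** in such a stage is its *bookmark* $m(s)$. At stage $0$, which is marked, **P** asserts $\neg H$ and presses $H$.

At a stage $s>0$, let $r_k$ be the last marked stage with $r_k\prec_ks$, for $1\le k\le n$. For an instance $Y=A[\bar u]$, write $\tau_Y$ for $\tau_A(\bar u)$. Call $Y$ *suspect* if:

- $m(r_n)$ asserts a conjunction or a universal formula, and $Y$ is a component of it;
- $\neg\tau_Y$, written as a $B_n$-statement, belongs to $\mathrm{Acc}_n(s)$;
- in case $Y$ is a literal $\neg a$, we have $a\in S_s$.

If there is no suspect, the stage is *idle* and **P** makes no move. Otherwise he takes the first suspect $Y$ in some fixed enumeration. He attacks $m(r_1),\dots,m(r_{n-1})$ in this order, choosing the attacks arbitrarily; their only purpose is to restore earlier depths. He then attacks $m(r_n)$, demanding $Y$, and presses $Y$. Let $Z$ be the assertion with which the pressing ends.

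1. If $Y$ is a literal, the stage ends and is not marked.
2. If $Y$ is not a literal, $Z$ is a literal and $n\ge2$, then **P** attacks $m(r_n)$ once more, demanding $Y$ again. The stage ends with the reply and is marked.
3. In all other cases, the stage ends with $Z$ and is marked.

These attacks are legal. For $n=1$ there are no preliminary attacks. For $n\ge2$ no bookmark asserts a literal, except possibly $m(0)$, and in that case all later stages are idle.

**Lemma 5.** *Every arrow of this strategy has level at most $n$. At the end of a non-idle stage $s$, if $r$ is marked and $r\preceq_ks$, with $1\le k\le n$, then $m(r)$ has depth at most $n-k$.*

*Proof.* We argue by induction on $s$, the case $s=0$ being clear. For $s>0$ we prove the following claim for $j=0,\dots,n$.

> $(C_j)$ After the first $j$ attacks of stage $s$, if $1\le k\le\min(j+1,n)$ and $r\prec_ks$ is marked, then $m(r)$ has depth at most $n-k$.

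Let $s'$ be the previous non-idle stage. A marked $r\prec_1s$ satisfies $r\le s'$, hence $r\preceq_1s'$ by $(*)$. The induction hypothesis gives $(C_0)$.

Assume $(C_{j-1})$. Then $m(r_j)$ has depth at most $n-j$, so the $j$-th attack has level at most $n-j+1\le n$. Take $k$ and $r$ as in $(C_j)$, and apply Lemma 1(2).

- Suppose $r\le r_j$. Since $k-1\le j$, we have $r_j\preceq_{k-1}s$, so $r\preceq_kr_j$ by $(*)$. The attack gives $m(r)$ the depth it had at the end of stage $r_j$. This is at most $n-k$ by the induction hypothesis.
- Suppose $r>r_j$. Then $k<j$, by the choice of $r_j$. By $(C_{j-1})$, the new depth of $m(r)$ is at most $\max(n-j+1,n-k)=n-k$.

This proves $(C_n)$. Pressing changes no depth, and the extra attack of case 2 is a repetition of the step $j=n$. Finally, the bookmark of $s$, if there is one, has depth $0$. ∎

**Lemma 6.** *Whatever **O** does, **P** wins after finitely many stages.*

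*Proof.* Suppose not, so that the finishing rule never applies. This includes the case where all stages from some point on are idle. Take $M$ and the sets $U_k$ from Lemma 4, and call an instance $Y$ *bad* if $\tau_Y$ is false in $M$. By the definitions:

- $H$ is bad;
- all components of a bad disjunction or existential formula are bad;
- a bad conjunction or universal formula has a bad component;
- no conceded atom is bad.

At a stage $s>0$ of $U_n$, the stage $r_n$ is the last marked stage of $U_n$ before $s$, and every suspect is bad. So the bookmarks of the stages of $U_n$ assert bad instances, each lying strictly below the previous one in the syntax tree of $H$. Hence $U_n$ has a last marked stage $r$. There are two cases.

Suppose first that $m(r)$ asserts a conjunction or a universal formula. It has a bad component, and by Lemma 4 this component is suspect at all large stages of $U_n$. So some stage $s>r$ of $U_n$ is not idle. As $s$ is not marked, the suspect chosen at $s$ is a bad literal. It is not an atom, since **O** asserts it. So it is $\neg a$ with $a\in S_s$, and the finishing rule applies, a contradiction.

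Otherwise, the pressing at stage $r$ ended with a bad literal $Z$. Again $Z$ must be $\neg a$, where $a$ is conceded at some time. Since $r\in U_1$, we have $r\preceq_1s$ for all $s\ge r$. By Lemma 5, $m(r)$ has depth less than $n$ at the end of every stage $s\ge r$.

The same holds for the move asserting $Z$. If $r=0$ or $n=1$, this move is $m(r)$. If not, it is the move of **O** just before $m(r)$, and it has depth 1 at the end of stage $r$. No arrow points to it, so by Lemma 1(2) its depth is from then on the maximum of 1 and the depth of $m(r)$. Hence the finishing rule eventually applies, again a contradiction. ∎

Lemmas 5 and 6 prove Proposition 3, and the proof of Theorem 1 is complete.

## 5 Meaning Postulates and Quantifier Elimination

The conclusion of [8] proposes to represent lexical meaning by axioms. Since both speakers know the lexicon, appealing to it should not count as a change of topic.

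Let $T$ be a set of *coherent* sentences
$$\forall\bar x\,(a_1\wedge\dots\wedge a_m\Rightarrow\exists\bar y_1C_1\vee\dots\vee\exists\bar y_pC_p),$$
where $m\ge0$, $p\ge1$, the $a_i$ are atoms and the $C_i$ are conjunctions of atoms. In a *$T$-refutation*, whenever it is his turn after $o_0$, **P** may *cite* an instance of a postulate whose premises have been conceded. **O** then chooses some $i$ and concedes the atoms of $C_i$, with new names for $\bar y_i$. Citations carry no arrow, and are skipped in the numbering $o_0,o_1,\dots$.

**Theorem 2.** *For coherent $T$, Theorem 1 holds for $T$-refutations, provided that all the structures in Definitions 2 and 3 and in conditions (b) and (c) are taken to be models of $T$.*

*Proof.* In Lemma 2, add $T$ to each use of compactness. Lemma 3 produces elementary extensions, so it stays within the models of $T$.

In Proposition 1, the premises of a cited instance are true in the current structure, by (ii). **O** chooses a true disjunct and assigns its witnesses to the new names. This preserves (i)–(iii).

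In Proposition 3, **P** uses a list in which every instance of every postulate occurs infinitely often. At the end of stage $s$, idle or not, he cites the $s$-th entry if he can. No depth changes, so Lemma 5 stands. The structure $M$ of Lemma 6 is now a model of $T$, so the four properties of bad instances still hold, and the rest of the proof is unchanged. ∎

**Corollary 1.** *For coherent $T$ and $n\ge1$, the following are equivalent.*

1. *Every sentence in NNF that is inconsistent with $T$ has a $T$-refutation of level at most $n$.*
2. *Every formula $A(\bar x)$ of $\mathcal L$ is equivalent modulo $T$ to a formula $\varphi(\bar x)\in B_n$.*

*Proof.* Given (2), summarise each subformula by an equivalent member of $B_n$.

Given (1), put $A$ in NNF and apply Theorem 2 to $\exists\bar x(A\wedge\overline A)$. We obtain a summary for which $\tau_A\wedge\tau_{\overline A}$ is inconsistent with $T$. Modulo $T$ we then have $A\models\tau_A\models\neg\tau_{\overline A}\models A$. ∎

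For $n=1$, condition 2 is a positive form of *near model completeness* [11]. It holds whenever $T$ eliminates quantifiers. For example, the theory of algebraically closed fields is coherent when equality is treated as a predicate with congruence postulates. Over this theory, no refutation needs a crossing.

## 6 Textual Entailment

How much backtracking does an inference in natural language require? Let the text $H$ and the conclusion $C$ be sentences in NNF. The *level* of an unsatisfiable sentence in NNF is the least $n\ge1$ such that it has a refutation of level at most $n$. The level of a valid entailment $H\models C$ is that of $H\wedge\overline C$.

**Corollary 2.** *Let $H\models C$ and $n\ge 1$, all sentences being in NNF.*

1. *If every subformula of $H$ and $C$ is equivalent to a member of $B_n$, the level is at most $n$.*
2. *If the level is at most $n$, then $H\models I\models C$ for some sentence $I\in B_n$.*
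3. *If $H\models D$ and $D\models C$ have level at most $n$, so does $H\models C$.*
4. *If $D$ is logically valid and $H\wedge D\models C$ has level at most $n$, so does $H\models C$.*

*Proof.* By Theorem 1, the level is at most $n$ exactly when $H$ and $\overline C$ have $n$-summaries with $\tau_H\models\neg\tau_{\overline C}$.

For (1), summarise each subformula by an equivalent formula. For (2), take $I=\tau_H$, since $\neg\tau_{\overline C}\models C$. For (3), the first entailment gives a summary with $\tau_H\models D$, and the second gives one with $D\models\neg\tau_{\overline C}$. For (4), $\tau_D$ is valid, so $\tau_H\models\tau_{H\wedge D}$. ∎

In particular, granting instances of the excluded middle as extra premises never lowers the level.

### 6.1 First Example

The first entailment problem solved in [8] goes from *A Swede won a Nobel prize* and *Every Swede is a Scandinavian* to *Some Scandinavian won a Nobel prize*.

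The first premise $H_1$ and the conclusion $C$ are existential positive, so the subformulas of $H_1$ and $\overline C$ can be summarised by equivalent members of $B_1$. The second premise is $\forall x(\neg\mathit{su}(x)\vee\mathit{sc}(x))$. We summarise its matrix by itself, and the premise by its consequence $\neg H_1\vee C$, which is in $B_1$ up to equivalence. The three summaries are jointly unsatisfiable, so the level is 1.

### 6.2 Second Example

The most familiar of the syllogisms behaves differently.

**Proposition 4.** *Of the fifteen syllogisms that are valid without existential import, Barbara, Baroco and Bocardo have level 2. The other twelve have level 1.*

*Proof.* All the subformulas involved are equivalent to members of $B_2$, so the level is at most 2.

In each of the twelve, the premises and the negated conclusion consist of one sentence of each of the forms $\exists x(a\wedge b)$, $\forall x(\neg a\vee\neg b)$ and $\forall x(\neg a\vee b)$. As in the first example, summarise the first two by equivalent formulas, and the third by the negation of their conjunction.

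In the remaining three, there are two sentences of the form $\forall x(\neg a\vee b)$ and one of the form $\exists x(a\wedge\neg b)$. Let $M$ have a single element, which satisfies the three predicates. The universal sentences are true in $M$. Adding a second element as a witness for the existential sentence gives a structure $N$. There are homomorphisms between $M$ and $N$ in both directions, and homomorphisms preserve $E_1$, so $M\equiv_1N$. All three sentences are therefore 1-tenable in $M$, and so is their conjunction. ∎

The same construction applies to the three formulas of Figure 1 of [8]. Their negations are
$$\exists x\neg a(x)\wedge\forall x\,a(x),\qquad\forall x(a(x)\wedge\exists y\neg a(y)),\qquad\forall x(a(x)\wedge b(x))\wedge(\exists x\neg a(x)\vee\exists x\neg b(x)).$$
Each is 1-tenable in the one-element structure where $a$ and $b$ hold. By Proposition 2, no other choice of strategies would rid that figure of its crossings.

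### 6.3 Third Example

Consider the sentences *John knows someone*, *John knows someone who knows nobody*, *John knows someone who knows nobody who knows nobody*, and so on. They translate to $A_1(j),A_2(j),A_3(j),\dots$, where
$$A_1(x)=\exists y\,K(x,y),\qquad A_{k+1}(x)=\exists y\,(K(x,y)\wedge\overline{A_k}(y)).$$
The next lemma is a direct consequence of the strictness of the relativised arithmetical hierarchy.

**Lemma 7.** *Let $n\geq1$ and let $N$ be a countably infinite structure for the symbols other than $K$ and $j$. No sentence of $B_n$ is equivalent to $A_{n+1}(j)$ in all expansions of $N$.*

*Proof.* Identify the domain of $N$ with the set of finite sequences of natural numbers, and let the oracle $D$ compute its atomic diagram. Choose a set $X\in\Sigma^0_{n+1}(D)\setminus\Delta^0_{n+1}(D)$, and write
$$x\in X\iff\exists y_1\neg\exists y_2\cdots\neg\exists y_{n+1}\,R(x,y_1,\dots,y_{n+1})$$
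with $R$ computable in $D$. Let $K(\sigma,\sigma')$ hold when $\sigma'$ extends $\sigma$ by one number, and either $\sigma$ has length at most $n$, or $\sigma$ has length $n+1$ and $R(\sigma')$ holds.

When $j$ denotes the sequence $(x)$, the sentence $A_{n+1}(j)$ is true exactly if $x\in X$. For a sentence of $B_n$, the corresponding set of numbers $x$ is a Boolean combination of $\Sigma^0_n(D)$ sets. It lies in $\Delta^0_{n+1}(D)$, so it is not $X$. ∎

**Proposition 5.** *For every $n\ge1$, the entailment $A_n(j)\models A_n(j)$ has level exactly $n$.*

*Proof.* The upper bound is Corollary 2(1). For $n\ge2$, a smaller level would make $A_n(j)$ equivalent to a sentence of $B_{n-1}$, by Corollary 2(2). This contradicts Lemma 7. ∎

Entailment at a fixed level is thus transitive, but not reflexive.

### 6.4 Fourth Example

Finally we add to the previous example a text on an unrelated subject. Fix $n\ge1$ and let $J=A_{n+1}(j)\wedge\overline{A_{n+1}}(j)$. Let $G$ range over the finite conjunctions of Horn clauses $\forall\bar x(\neg a_1\vee\dots\vee\neg a_m\vee b)$ that contain neither $K$ nor $j$, where $b$ may be $\bot$. We assume that $\mathcal L$ has infinitely many predicate and function symbols of each arity. Satisfiability of $G$ is then undecidable [6].

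**Proposition 6.** *The sentence $J\wedge G$ has level 1 if $G$ is unsatisfiable, and level $n+1$ otherwise. Hence no algorithm computes the level of a given unsatisfiable sentence in NNF.*

*Moreover, $J\wedge G$ always has a refutation of level at most $n+1$ whose written size is linear in that of $G$. The size of its smallest refutation of level at most $n$, when there is one, is bounded by no computable function of the size of $G$.*

*Proof.* **P** can always demand $J$ and then follow a fixed refutation of $J$ of level $n+1$. This gives the refutation of linear size.

If $G$ is unsatisfiable, finitely many instances of its clauses derive $\bot$ by forward chaining. For each of them in turn, **P** returns to $o_0$, descends to that instance and presses it. Either **O** concedes its head, or she denies a conceded atom and loses. All arrows of positive level point to $o_0$, so there is no crossing.

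If $G$ is satisfiable, it has a countably infinite model $N$, since it contains no equality. Suppose that $J\wedge G$ has level at most $n$, and take the summary given by Theorem 1. In every expansion of $N$ the sentence $\tau_G$ is true, so $\tau_J$ is false. As in Corollary 1, $A_{n+1}(j)$ is then equivalent to its summary in all these expansions. This contradicts Lemma 7.

Finally, a computable bound would let us search exhaustively for a refutation of level at most $n$, and so decide whether $G$ is satisfiable. ∎

## 7 Conclusion

In this paper, we determined what the crossings in a dialogical refutation measure. For sentences in negation normal form, level $n$ suffices exactly when all that matters about each subformula can be expressed in $B_n$. The level is defined from the arrows alone, yet it describes the logical complexity of what the parts of a text must pass on to one another.

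Two questions are left open. For formulas of arbitrary shape we only have the necessary condition of Proposition 2, and an exact condition would have to account for the ban on repeated defences and for moves that must wait for an atom. Also, although the level is not computable in general, it may be computable for the fragments of natural language in which entailment is decidable.

## References

1. Aschieri, F.: Game semantics and the geometry of backtracking: a new complexity analysis of interaction. Journal of Symbolic Logic 82(2), 672–708 (2017)
2. Ash, C.J., Knight, J.F.: Pairs of recursive structures. Annals of Pure and Applied Logic 46, 211–234 (1990)
3. Berardi, S., Coquand, T., Hayashi, S.: Games with 1-backtracking. Annals of Pure and Applied Logic 161(10), 1254–1269 (2010)
4. Berardi, S., de'Liguoro, U.: Toward the interpretation of non-constructive reasoning as non-monotonic learning. Information and Computation 207(1), 63–81 (2009)
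5. Berardi, S., Tatsuta, M.: Games with sequential backtracking and complete game semantics for subclassical logics. In: Typed Lambda Calculi and Applications. Springer (2013)
6. Börger, E., Grädel, E., Gurevich, Y.: The Classical Decision Problem. Springer (1997)
7. Buss, S., Pudlák, P.: Herbrand game complexity. arXiv:2607.19085 (2026)
8. Catta, D., Moot, R., Retoré, C.: Logical semantics, dialogical argumentation, and textual entailment. arXiv:2008.07138 (2020)
9. Coquand, T.: A semantics of evidence for classical arithmetic. Journal of Symbolic Logic 60(1), 325–337 (1995)
10. Grosz, B.J., Sidner, C.L.: Attention, intentions, and the structure of discourse. Computational Linguistics 12(3), 175–204 (1986)
11. Kueker, D.W., Turnquist, B.P.: Nearly model complete theories. Mathematical Logic Quarterly 45, 291–298 (1999)
12. Montalbán, A.: Priority arguments via true stages. Journal of Symbolic Logic 79(4), 1315–1335 (2014)
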